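# A First-Order Proof of Maximality for Convex Bounds on Singular Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix $\gamma\ge 0$. Kovalsky, Aigerman, Basri and Lipman proved that the real $n\times n$ matrices whose symmetric part is at least $\gamma I$ form a maximal convex subset of the matrices with non-negative determinant and singular values at least $\gamma$. This paper gives a simpler proof, for every $n$ and every $\gamma\ge0$.

We obtain maximality by differentiating one constraint along a line segment. The computation takes one line for $\gamma>0$ and one for $\gamma=0$, and uses neither eigenvalues nor matrix decompositions.

The same two lines show that maximality persists when the singular values are also bounded from above. For $\gamma>0$, they further show that no other maximal convex subset contains $\gamma I$.

**Keywords:** singular values, maximal convex sets, linear matrix inequalities

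## 1 Introduction

Many geometric algorithms need linear maps that neither collapse space nor turn it inside out. This means a lower bound on the smallest singular value and a sign condition on the determinant. In dimension two and higher, the resulting constraint is not convex.

[Kovalsky et al. 2014] replace this constraint with a Linear Matrix Inequality (LMI) that implies it. Their main theorem says that the replacement is optimal: no larger convex set respects the original constraint. Rotated copies of their set then cover all admissible matrices.

The goal of this paper is to simplify the proof of that theorem. The key observation is that *the LMI is the linearization of the original constraint*. It consists of one linear inequality for each unit vector $x$. That inequality says that a quantity already at its lower bound cannot have a negative derivative. If the bound $\gamma$ is positive, the quantity is the length of $Ax$, at $A=\gamma I$. If $\gamma=0$, it is the determinant, at $A=I-xx^T$.

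These base points do not depend on the matrix being tested, so no auxiliary matrix has to be built from it. For the same reason, the proof yields two further results, which we give in Section 5.

## 2 Previous work

The closest work is [Kovalsky et al. 2014], which contains the only proof of the full theorem that we know of. Given a matrix $B$ that violates the LMI, the authors split it into symmetric and skew-symmetric parts, and apply the spectral theorem to write $B=U\Lambda U^T+E$. They then construct $U\Delta U^T-E$, choosing the diagonal matrix $\Delta$ according to the eigenvalues in $\Lambda$. The average of this matrix and $B$ violates one of the two constraints, depending on the sign of its last eigenvalue. Our proof also has two cases, but it dispenses with the splitting, the spectral theorem and the construction. The planar setting was treated earlier by [Lipman 2012], using second-order cones.

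Related results appear in control theory. [Cohen and Lewkowicz 1997] show that the complex matrices with positive definite Hermitian part form a maximal open convex set of non-singular matrices; see [Lewkowicz 2019, Theorem 2.4] for a proof. [Alpay and Lewkowicz 2010, Theorem 6.1] show that the closure of this set is maximal convex among matrices with no eigenvalue in the open left half-plane. The latter two papers also cancel the skew part of $B$, and then shift by a multiple of $I$ determined by an eigenvalue. This produces a zero or negative eigenvalue, which need not make the determinant negative. For $B=-I$ in the plane, for example, it produces only real multiples of $I$.

The tools we use are classical. Our first expansion is the usual derivation of the optimality condition for the shortest vector of a convex set; see [Boyd and Vandenberghe 2004, Section 4.2.3]. Our second is an instance of Jacobi's formula for the derivative of a determinant. We verify both directly. Our contribution is to notice that they suffice.

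## 3 Preliminaries and problem statement

**Definitions and notations.** From here on, matrices are real and $n\times n$, with $n\ge1$, and $\|\cdot\|$ is the Euclidean norm. The extremal singular values of $A$ are

$$\sigma_{\min}(A)=\min_{\|x\|=1}\|Ax\|,\qquad \sigma_{\max}(A)=\max_{\|x\|=1}\|Ax\|.$$

For symmetric $S$, the notation $S\succeq\gamma I$ means that $x^TSx\ge\gamma$ for every unit vector $x$. We write $SO(n)$ for the group of rotations. Following [Kovalsky et al. 2014], for $\gamma\ge0$ we set

$$\mathcal I_\gamma=\{A \mid \sigma_{\min}(A)\ge\gamma,\ \det A\ge0\},\qquad 
\mathcal C_\gamma=\Big\{A \;\Big|\; \frac{A+A^T}{2}\succeq\gamma I\Big\}.$$

Since $x^TA^Tx=x^TAx$, the second definition reads

$$\mathcal C_\gamma=\{A \mid x^TAx\ge\gamma \text{ for every unit vector } x\}.\tag{1}$$

**Goal and approach.** We prove Theorems 1 and 2 of [Kovalsky et al. 2014], keeping their numbering. Together they state that $\mathcal C_\gamma$ is a maximal convex subset of $\mathcal I_\gamma$. In both proofs we join the matrix in question to a simple member of $\mathcal C_\gamma$ or to the identity, and follow a constraint along the segment.

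## 4 Bounding $\sigma_{\min}$ from below

We first check that the LMI enforces the constraint. The Cauchy–Schwarz step below is the one used in the original proof. For the determinant, continuity takes the place of its argument with complex eigenvalues.

**Theorem 1.** *For every $\gamma\ge0$, the set $\mathcal C_\gamma$ is convex and is contained in $\mathcal I_\gamma$.*

*Proof.* By (1), $\mathcal C_\gamma$ is an intersection of half-spaces, so it is convex. Let $A\in\mathcal C_\gamma$. Every unit vector $x$ satisfies $\|Ax\|\ge x^TAx\ge\gamma$, so $\sigma_{\min}(A)\ge\gamma$.

For $0\le t<1$, the matrix $A_t=(1-t)I+tA$ is non-singular, because $x^TA_tx\ge1-t>0$ for every unit vector $x$. Since $\det A_0=1$, continuity gives $\det A\ge0$. □

We now come to the main result.

**Theorem 2.** *Let $\gamma\ge0$. If $\mathcal D$ is convex and $\mathcal C_\gamma\subseteq\mathcal D\subseteq\mathcal I_\gamma$, then $\mathcal D=\mathcal C_\gamma$.*

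*Proof.* Fix $B\in\mathcal D$ and a unit vector $x$. For any $C\in\mathcal C_\gamma$ and $0<t\le1$, convexity places $A_t=C+t(B-C)$ in $\mathcal D\subseteq\mathcal I_\gamma$.

If $\gamma>0$, take $C=\gamma I$. Then

$$0\le\|A_tx\|^2-\gamma^2=2\gamma t\,(x^TBx-\gamma)+t^2\|Bx-\gamma x\|^2.\tag{2}$$

If $\gamma=0$, take the orthogonal projection $C=I-xx^T$. Then

$$0\le\det A_t=t\,x^TBx+O(t^2).\tag{3}$$

Indeed, in an orthonormal basis starting with $x$, the diagonal of $A_t$ is $t\,x^TBx,\,1+O(t),\dots,1+O(t)$. Every other term of the determinant has at least two off-diagonal factors, each $O(t)$.

In either case, dividing by $t$ and letting $t\to0$ gives $x^TBx\ge\gamma$. By (1), $B\in\mathcal C_\gamma$. □

**Covering $\mathcal I_\gamma$.** Left multiplication by $R\in SO(n)$ is an invertible linear map that takes $\mathcal I_\gamma$ onto itself. Hence every $R\mathcal C_\gamma$ is also a maximal convex subset of $\mathcal I_\gamma$. As [Kovalsky et al. 2014] observe, polar decomposition gives

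$$\mathcal I_\gamma=\bigcup_{R\in SO(n)}R\,\mathcal C_\gamma.\tag{4}$$

This step needs no simplification, and we recall it in the Appendix for completeness.

## 5 Applications

The proof of Theorem 2 deduces $\mathcal D\subseteq\mathcal C_\gamma$ knowing only that $\mathcal D$ contains the base points $C$. We use this in two ways.

### 5.1 Uniqueness of the convex subset

Maximality rules out convex subsets of $\mathcal I_\gamma$ that strictly contain $R\mathcal C_\gamma$. It leaves open whether one could give up some of $R\mathcal C_\gamma$ to gain other matrices. For $\gamma>0$, this is impossible as long as the single matrix $\gamma R$ is kept.

**Corollary 1.** *Let $\gamma>0$ and $R\in SO(n)$. Suppose that $\mathcal D$ is convex, contains $\gamma R$, and satisfies $\sigma_{\min}(A)\ge\gamma$ for all $A\in\mathcal D$. Then $\mathcal D\subseteq R\mathcal C_\gamma$. In particular, $R\mathcal C_\gamma$ is the only maximal convex subset of $\mathcal I_\gamma$ that contains $\gamma R$.*

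*Proof.* The convex set $R^T\mathcal D$ contains $\gamma I$ and obeys the same bound on $\sigma_{\min}$. Thus (2) holds for every $B\in R^T\mathcal D$ and every unit vector $x$, and it gives $B\in\mathcal C_\gamma$ as before. The last claim follows because $R\mathcal C_\gamma$ is itself a maximal convex subset of $\mathcal I_\gamma$. □

No assumption on determinants is needed for the inclusion. The assumption $\gamma>0$ is necessary when $n\ge2$. Every $R\mathcal C_0$ contains the zero matrix, yet $R=\operatorname{diag}(-1,-1,1,\dots,1)$ lies in $R\mathcal C_0$ and not in $\mathcal C_0$.

### 5.2 Two-sided bounds

The bounded isometry constraint of [Kovalsky et al. 2014] also restricts matrices to the norm ball

$$\mathcal I^\Gamma=\{A\mid\sigma_{\max}(A)\le\Gamma\}.$$

Their auxiliary matrix can lie outside this ball, so their proof, as written, does not give maximality within it. Ours does.

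**Corollary 2.** *Let $0\le\gamma\le\Gamma$. The sets $R\mathcal C_\gamma\cap\mathcal I^\Gamma$, for $R\in SO(n)$, are maximal convex subsets of $\mathcal I_\gamma\cap\mathcal I^\Gamma$, and they cover it.*

*Proof.* Convexity, containment and covering follow from Theorem 1 and (4). For maximality, we may take $R=I$, since rotations preserve $\mathcal I^\Gamma$. If $\Gamma=0$, both sets are $\{0\}$. Otherwise, rescale so that $\Gamma=1$.

The base point used in Theorem 2, which is $\gamma I$ if $\gamma>0$ and $I-xx^T$ if $\gamma=0$, now lies in $\mathcal C_\gamma\cap\mathcal I^1$. Therefore (2) or (3) applies to any convex $\mathcal D$ with $\mathcal C_\gamma\cap\mathcal I^1\subseteq\mathcal D\subseteq\mathcal I_\gamma\cap\mathcal I^1$, and gives $\mathcal D\subseteq\mathcal C_\gamma$. □

## 6 Concluding remarks

We have derived the maximality theorem of [Kovalsky et al. 2014] from two first-order expansions. They also explain the form of the LMI: each inequality $x^TAx\ge\gamma$ is forced by a constraint that is tight at a known matrix.

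Our results concern fixed bounds $\gamma$ and $\Gamma$. They do not address bounds on the ratio $\sigma_{\max}/\sigma_{\min}$, nor do they classify all maximal convex subsets of $\mathcal I_\gamma$.

## Appendix

**Proof of the covering (4).** We have already seen that $R\mathcal C_\gamma\subseteq\mathcal I_\gamma$. Conversely, let $A\in\mathcal I_\gamma$. The singular value decomposition gives $A=U\Sigma V^T$, where $U,V$ are orthogonal and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with $\sigma_1\ge\dots\ge\sigma_n\ge\gamma$.

If $\det(UV^T)=-1$, then $0\le\det A=-\sigma_1\cdots\sigma_n$ forces $\sigma_n=0$, and negating the last column of $U$ leaves $A$ unchanged. We may therefore assume that $R=UV^T\in SO(n)$. The symmetric matrix $S=V\Sigma V^T$ satisfies $S\succeq\gamma I$, so $A=RS\in R\mathcal C_\gamma$. □
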